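\documentclass[a4paper,envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\act}{Act}

\newcommand{\nats}{\mathbb N}
\newcommand{\ints}{\mathbb Z}
\newcommand{\reals}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{With Slack in the Bounds, Location Reachability for a Fixed Number of
Counters is in P}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Reachability in bounded counter automata is PSPACE-complete already for one
counter. We ask whether it remains hard if updates are exact, but the bound $b$
and the guards may be missed by $\eps b$ on either side, and any answer is
allowed when this slack changes the outcome. For every fixed number of counters,
we show that reachability of a location can then be decided in time polynomial
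in the input size and $1/\eps$. For one counter and fixed $\eps$, reachability of
an exact counter value becomes NP-complete, even if only upper limits are
relaxed.
\end{abstract}

\section{Introduction}

A bounded counter automaton is a finite automaton whose transitions add integers,
written in binary, to counters that must stay between $0$ and a bound~$b$. These
automata model systems with storage of limited capacity~\cite{BFLMS08}, and their
reachability problem is closely tied to that of timed automata~\cite{HOW12}.

For one counter without an upper bound, Haase et al.\ showed that reachability is
NP-complete~\cite{HKOW09}. Fearnley and Jurdzi\'nski observed that this proof does
not appear to cope with a bound, and they showed that the bounded problem is in
fact PSPACE-complete~\cite{FJ13}. Their reduction packs a \emph{counter-stack}
into the bits of a single counter. Recently, Chen et al.\ have shown that the
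hardness persists with only one location~\cite{CFF27}.

The counter-stack is a very delicate device. To read its lowest counter, the
automaton needs guards that are accurate to an exponentially small fraction
of~$b$. This raises a question: \emph{does the problem remain hard if the bounds
are only enforced to within, say, one percent?} Rounding the counters does not
answer this. Runs can be exponentially long, so an update that is too small to be
seen by any guard can still decide the outcome when it is repeated. For the same
reason, one might hope to rescue the hardness proof by amplifying small
differences, perhaps with the help of a few extra counters.

Several other relaxations have been studied, and the ones that are known to lower
the complexity alter the arithmetic. One-counter reachability of a location is
in~P if any excess over the bound is discarded~\cite{HMR19}, or if updates may be
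scaled down~\cite{BLMOP21}. In perturbed dynamical systems, an error may be
introduced at every step~\cite{AB01}. The closest work to ours is that of
H\'elou\"et et al., who keep the arithmetic exact and permit a limited number or
amount of violations of the bound~\cite{HMR19}. Their limits are enforced
exactly, and their one-player problems remain PSPACE-complete. We know of no
published upper bound below PSPACE for the question above.

\paragraph{\bf Our contribution.}

We give an algorithm for automata of size $n$ with $d$ counters that runs in time
$(n/\eps)^{O(d)}$. It accepts if the target location is reachable, and it rejects
if the location is unreachable even when all bounds and guards are widened by
$\eps b$ on both sides. So, unless $\mathrm{P} = \mathrm{PSPACE}$, no fixed number
of extra counters can rescue the hardness of reaching a location. With the same
slack, the algorithm also handles infinite runs, cheapest runs, and discounted
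decision processes with probabilistic updates.

We then return to the problem of~\cite{FJ13}, in which there is one counter and
the target value must be hit exactly. We show that, with slack $\eps b$ on the
upper side only, it can be solved by an NP procedure that makes polynomially many
calls to the one from~\cite{HKOW09}. Hence, for fixed $\eps$, it is NP-complete.
We do not settle the complexity of exact targets for two or more counters.

Our algorithm moves the counters to a coarse grid, and replaces each update by a
\emph{signed} combination of grid updates. Rounding to a grid is the basis of the
approximation schemes for subset-sum~\cite{IK75}, and grid updates that match the
first two moments are standard in numerical control~\cite{KD01}. The idea of
perturbing a control problem, and then smoothing its solution by convolution, is
due to Krylov~\cite{K00}. What we add is that smoothing twice makes interpolation
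of very high order sound, despite its negative weights. This is what allows a
polynomial grid to follow an exponentially long run.

\section{Bounded Counter Automata with Slack}

We write $[a,b]$ for an interval of integers, and $|x|$ for the maximum norm of a
vector~$x$. A \emph{box} is a product of $d$ non-empty intervals. For a box $G$,
we write $G^{\pm s}$ for the set of integer vectors at distance at most $s$
from~$G$.

A bounded $d$-counter automaton is a tuple $\A = (L, b, \Delta, l_0)$, with a
finite set of locations $L$, a bound $b \ge 1$, and an initial location~$l_0$.
Each transition in $\Delta$ has the form $(l, p, G, l')$, where $p \in \ints^d$ is
the update and the box $G$ is the guard. It leads from the state $(l,c)$ to the
state $(l', c+p)$ whenever $c \in G$. We require that both $G$ and $G+p$ are
contained in $[0,b]^d$. This can always be arranged by shrinking the guards, and
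it means that the guards enforce the bound. Runs start at $(l_0, 0)$ unless we say
otherwise. All numbers are written in binary, and $n \ge 2$ denotes the size of the
input.

Throughout, $\eps$ is the reciprocal of a positive integer, and $s = \eps b$ is the
\emph{slack}. The automaton $\A^{\pm s}$ is obtained by replacing each guard $G$
with $G^{\pm s}$. When $d = 1$, we also define $\A^{+s}$, in which only the upper
limit of each guard is raised by~$s$. The updates are not changed in either case.

An algorithm decides a property \emph{with slack} if it accepts whenever $\A$ has
the property, and rejects whenever $\A^{\pm s}$ does not have it. It decides the
property \emph{with upper slack} if the same holds with $\A^{+s}$ in place of
$\A^{\pm s}$. \emph{Location reachability} asks for a run to a given location, and
\emph{state reachability} asks for a run to a given state in $L \times [0,b]^d$.
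We will use the following two results.

\begin{theorem}[\cite{FJ13}]
\label{thm:fj}
State reachability in bounded one-counter automata is PSPACE-complete.
\end{theorem}

\begin{theorem}[\cite{HKOW09}]
\label{thm:hkow}
For a directed graph with binary integer weights, and a counter that ranges over
$\nats$, it is in NP to decide whether one given state can reach another.
\end{theorem}

\section{Counter Decision Processes}

It is convenient to solve a more general problem. A \emph{counter decision
process} $\M$ has locations and a bound as before, and a rational discount factor
$\gamma$ with $0 < \gamma < 1$. Each transition $t$ has a source location, a guard
$G_t \subseteq [0,b]^d$, a rational reward $r_t$ of absolute value at most~$1$, and
a list $D_t$ of \emph{outcomes}. An outcome $(q,p,l')$ occurs with rational
probability $q$, adds $p \in [-b,b]^d$ to the counters, and moves to~$l'$. The
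probabilities in $D_t$ sum to~$1$.

In each step $i = 0, 1, \dots$, a controller either stops, or picks an enabled
transition $t$ and earns $\gamma^i r_t$. The value $\val(\M)$ is the largest
expected total reward from $(l_0,0)$. We define $\M^{\pm s}$ by widening the guards,
and we set $\tau = 1/(1-\gamma)$.

\paragraph{\bf Flows.}

We use the classical description of strategies by flows~\cite{P94}. The set
$\act(l)$ of \emph{actions} at $l$ contains the transitions with source $l$, and a
stop action. The stop action has reward $0$ and no outcomes. We give it the guard
$[-b,2b]^d$, which contains every counter vector that $\M$ can reach.

A \emph{flow} is a finitely supported function $f(t,c) \ge 0$ of an action $t$ and a
vector $c \in \ints^d$. Its reward is $r(f) = \sum_{t,c} r_t f(t,c)$, and its
\emph{balance} is the following function on states:
\begin{equation*}
(Bf)(l,c) = \sum_{t \in \act(l)} f(t,c) \;-\; \gamma \sum_t \sum_{(q,p,l) \in D_t}
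q \, f(t, c-p).
\end{equation*}
We write $\|\cdot\|$ for the sum of the absolute values of a function,
$\langle \cdot, \cdot \rangle$ for the usual inner product, and $\iota$ for the
indicator function of the state $(l_0,0)$.

Every flow $f$ defines a strategy $\sigma_f$ that ignores the guards. At $(l,c)$ it
picks $t \in \act(l)$ with probability proportional to $f(t,c)$, and it stops if
these numbers are all zero. Let $W_f(l,c)$ be its expected reward from $(l,c)$, and
note that $|W_f(l,c)| \le \tau$.

\begin{lemma}
\label{lem:flow}
We have:
\begin{enumerate}
\item There is a flow $f_0$ with $Bf_0 = \iota$, $\|f_0\| \le \tau$, and
$r(f_0) = \val(\M)$, such that $f_0(t,c) = 0$ whenever $c \notin G_t$.
\item Every flow $f$ satisfies $\langle Bf, W_f \rangle = r(f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only finitely many states are reachable in $\M$, so there is an optimal strategy.
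Let $f_0(t,c)$ be the sum over $i$ of $\gamma^i$ times the probability that it takes
action $t$ from the vector $c$ in step~$i$. In $Bf_0$, all terms cancel except the
one for $i=0$, and the other properties are immediate. For the second claim,
every state $(l,c)$ satisfies
\begin{equation*}
W_f(l,c) \sum_{t \in \act(l)} f(t,c) = \sum_{t \in \act(l)} f(t,c)
\Bigl( r_t + \gamma \sum_{(q,p,l') \in D_t} q \, W_f(l', c+p) \Bigr).
\end{equation*}
Summing over all states gives the result.
\qed
\end{proof}

\section{Outline of the Construction}

\paragraph{\bf Rounding.}

Suppose that there is one counter, and that we only want to store multiples of
some large number~$h$. What should we do with a transition that adds $h/2$?
Table~\ref{tbl:round} shows four ways to distribute it over the grid.

\begin{table}
\begin{center}
\setlength{\tabcolsep}{10pt}
\begin{tabular}{c | c c c c}
$k$ & $+0$ & $+h$ & $+2h$ & $+3h$ \\ \hline
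1 & $1$ & & & \\
2 & $1/2$ & $1/2$ & & \\
3 & $3/8$ & $3/4$ & $-1/8$ & \\
4 & $5/16$ & $15/16$ & $-5/16$ & $1/16$
\end{tabular}
\end{center}
\caption{Replacing the update $+h/2$ by $k$ grid updates.}
\label{tbl:round}
\end{table}

The first row rounds down, and loses $h/2$ in every step. The second row rounds at
random. It has the correct mean, but after about $(b/h)^2$ steps the noise is as
large as~$b$. Row $k$ contains the Lagrange interpolation weights, which are
correct for all polynomials of degree less than~$k$. From the third row onwards
some weights are negative, so they no longer describe an automaton. However,
nothing prevents us from using them in the linear equation $Bf = \iota$.

\paragraph{\bf Smoothing.}

Interpolation is only accurate for smooth functions, and the flow of a single run
is far from smooth. This is where we spend the slack. If we translate a run by a
small amount, then we obtain a run of $\A^{\pm s}$. An average of many translates
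is a smooth flow, for which row $k$ makes an error of roughly $2^{-k}$ per step.
So polynomial $k$ suffices for an exponentially long run, and the run yields an
almost balanced flow on the grid.

In the other direction, we are given some non-negative flow on the grid. It need
not be smooth, and so it is not clear that it has any meaning. The remedy is to
smooth it again. Smoothing preserves non-negativity and commutes with translation.
The result is therefore almost balanced for the \emph{true} updates, and
Lemma~\ref{lem:flow} turns it into a strategy.

\section{Formal Definition and Proof}

\paragraph{\bf The kernel.}

Fix an integer $k \ge 1$. For $a \in \reals$, let $\lambda_j(a)$ be the Lagrange
weights for the nodes $J = [\lfloor a \rfloor, \lfloor a \rfloor + k - 1]$. That is,
\begin{equation*}
\lambda_j(a) = \prod_{i \in J \setminus \{j\}} \frac{a - i}{j - i}
\quad \text{for } j \in J,
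\end{equation*}
and $\lambda_j(a) = 0$ for all other integers~$j$. For $a \in \reals^d$ and
$j \in \ints^d$ we define $\Lambda_j(a) = \prod_{i=1}^d \lambda_{j_i}(a_i)$. We set
\begin{equation*}
\rho = 2k + 4, \qquad \theta = d \, (6k+9)^d \, 2^{-k}.
\end{equation*}
We smooth with a product of B-splines, whose properties are given in the following
lemma. It is proved in Appendix~\ref{app:kernel}.

\begin{lemma}
\label{lem:kernel}
There is a function $K \ge 0$ on $\reals^d$, with $K(x) = 0$ for $|x| > \rho$, such
that for all $x, a \in \reals^d$ we have $\sum_{y \in \ints^d} K(x+y) = 1$ and
\begin{equation*}
\sum_{y \in \ints^d} \Bigl| K(x+y+a) - \sum_{j \in \ints^d} \Lambda_j(a) K(x+y+j)
\Bigr| \le \theta.
\end{equation*}
At rational points $K$ is rational, and it can be computed in time polynomial in
$k$ and the size of the point.
\end{lemma}

\paragraph{\bf The grid.}

Let $h = \lfloor s / (4\rho) \rfloor$, and assume for now that $h \ge 1$. The grid is
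$\Gamma = h\ints^d$, and we write $K_h(x) = K(x/h)$. We define a map $S$ that moves
functions from $\ints^d$ to $\Gamma$, and a map $R$ that moves them back:
\begin{equation*}
(Sf)(\cdot,y) = \sum_{c \in \ints^d} K_h(y-c) f(\cdot,c), \qquad
(R\mu)(\cdot,c) = h^{-d} \sum_{y \in \Gamma} K_h(c-y) \mu(\cdot,y).
\end{equation*}
The first argument may be an action or a location. By Lemma~\ref{lem:kernel}, the
sum of $K_h$ over any translate of $\Gamma$ is~$1$, and $\ints^d$ is the disjoint
union of $h^d$ such translates. Hence each of $S$ and $R$ sends a unit mass to a
probability distribution within distance $\rho h$ of it. In particular, these maps
preserve non-negativity and reward, and they do not increase $\|\cdot\|$.

For a flow $\mu$ on the grid, we define the \emph{interpolated balance} by
\begin{equation*}
(\tilde B\mu)(l,y) = \sum_{t \in \act(l)} \mu(t,y) \;-\; \gamma \sum_t
\sum_{(q,p,l) \in D_t} q \sum_{j \in \ints^d} \Lambda_j(-p/h) \, \mu(t, y + hj).
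\end{equation*}
The next lemma says that $S$ and $R$ both translate between the two balances.

\begin{lemma}
\label{lem:commute}
For every flow $f$, and every flow $\mu$ on the grid, we have
\begin{equation*}
\| \tilde B S f - S B f \| \le \theta \|f\|
\quad \text{and} \quad
\| B R \mu - R \tilde B \mu \| \le \theta \|\mu\|.
\end{equation*}
\end{lemma}
\begin{proof}
For an update $p$, we define
\begin{equation*}
E_p(x) = K_h(x-p) - \sum_j \Lambda_j(-p/h) K_h(x + hj).
\end{equation*}
By Lemma~\ref{lem:kernel}, the sum of $|E_p|$ over any translate of $\Gamma$ is at
most~$\theta$. By linearity, it suffices to consider unit masses. If $f$ is the
unit mass at $(t,c_0)$, then the terms for the source of $t$ cancel, and
\begin{equation*}
(\tilde B S f - S B f)(l,y) = \gamma \sum_{(q,p,l) \in D_t} q \, E_p(y - c_0).
\end{equation*}
Similarly, if $\mu$ is the unit mass at $(t,y_0)$, then
\begin{equation*}
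(B R \mu - R \tilde B \mu)(l,c) = -\gamma h^{-d} \sum_{(q,p,l) \in D_t} q \,
E_p(c - y_0).
\end{equation*}
We now sum absolute values over $L \times \Gamma$ in the first case, and over
$L \times \ints^d$ in the second. Both sums are at most~$\theta$.
\qed
\end{proof}

\paragraph{\bf The linear program.}

We have one variable $\mu(t,y) \ge 0$ for each action $t$ and each point
$y \in \Gamma \cap G_t^{\pm \rho h}$. All other values of $\mu$ are zero. The program
is:
\begin{equation*}
\text{maximise } r(\mu) \quad \text{subject to} \quad \|\mu\| \le \tau
\quad \text{and} \quad \| \tilde B \mu - S \iota \| \le \theta \tau.
\end{equation*}
The last constraint can be made linear by using one auxiliary variable for each
absolute value. Let $v$ denote the optimum.

\begin{lemma}
\label{lem:complete}
The program is feasible, and $v \ge \val(\M)$.
\end{lemma}
\begin{proof}
Let $\mu = Sf_0$, where $f_0$ is given by Lemma~\ref{lem:flow}. This flow has the
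required support, and it satisfies $\|\mu\| \le \tau$ and $r(\mu) = \val(\M)$. Since
$\iota = Bf_0$, the last constraint follows from Lemma~\ref{lem:commute}.
\qed
\end{proof}

\begin{lemma}
\label{lem:sound}
Every feasible $\mu$ yields a strategy for $\M^{\pm s}$ whose expected reward is at
least $r(\mu) - 2\theta\tau^2$.
\end{lemma}
\begin{proof}
Let $f = R\mu$ and $\xi = RS\iota$. Note that $\xi$ is a probability distribution on
states $(l_0,z)$ with $|z| \le 2\rho h$. The strategy first draws $z$ according
to~$\xi$, and keeps it forever. At the state $(l,c)$, it plays as $\sigma_f$ does at
$(l, c+z)$.

This strategy only picks a transition $t$ if $f(t,c+z) > 0$. In that case
$c + z \in G_t^{\pm 2\rho h}$, and therefore
$c \in G_t^{\pm 4 \rho h} \subseteq G_t^{\pm s}$. So it is a legal strategy for
$\M^{\pm s}$, and its expected reward is $\langle \xi, W_f \rangle$. By
Lemma~\ref{lem:commute} and the feasibility of $\mu$, we have
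\begin{equation*}
\| Bf - \xi \| \le \| BR\mu - R\tilde B\mu \| + \| R(\tilde B\mu - S\iota) \|
\le 2\theta\tau.
\end{equation*}
Lemma~\ref{lem:flow} now gives
$\langle \xi, W_f \rangle \ge \langle Bf, W_f \rangle - 2\theta\tau^2
= r(\mu) - 2\theta\tau^2$.
\qed
\end{proof}

\paragraph{\bf Running time.}

Let the permitted error $\eta$ be the reciprocal of a positive integer. We choose
the least $k$ for which $2\theta\tau^2 \le \eta$. Then
$k = O(d \log (d+1) + \log \tau + \log(1/\eta))$, which is polynomial in
$n + \log(1/\eta)$.

If $h \ge 1$, then $b/h \le 8\rho/\eps$, and so each action has $O(\rho/\eps)^d$
variables. Each variable affects $\tilde B \mu$ at one point for its source, and at
no more than $k^d$ points for each outcome. All coefficients have polynomially many
bits, so we can apply a polynomial-time algorithm for linear programming. If
$h = 0$, then $b < 4\rho/\eps$. In this case $\M$ has at most $|L|(3b+1)^d$ reachable
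states, which is few enough to solve it exactly by the standard linear
program~\cite{P94}. We have proved our main theorem.

\begin{theorem}
\label{thm:main}
Given a counter decision process $\M$ with $d$ counters, and given $\eps$ and
$\eta$, we can compute in time $\bigl((n + \log(1/\eta))/\eps\bigr)^{O(d)}$ a number
$v$ with
\begin{equation*}
\val(\M) \le v \le \val(\M^{\pm \eps b}) + \eta.
\end{equation*}
We also obtain a randomised strategy for $\M^{\pm \eps b}$ with expected reward at
least $v - \eta$, each of whose probabilities can be computed within the same time.
\end{theorem}

Since $\gamma$ is written in binary, we can make the discounting negligible over
exponentially many steps. This gives the following corollary, whose proof is in
Appendix~\ref{app:cor}. When the transitions of $\A$ have costs in $\nats$, we write
$\cost(\A)$ for the least cost of a run to the target location, or $\infty$ if there
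is no such run.

\begin{corollary}
\label{cor:main}
For bounded $d$-counter automata, in time $(n/\eps)^{O(d)}$ we can:
\begin{enumerate}
\item decide location reachability with slack,
\item compute $N \in \nats \cup \{\infty\}$ with
$\cost(\A^{\pm \eps b}) \le N \le \cost(\A)$, and
\item decide with slack whether there is an infinite run.
\end{enumerate}
\end{corollary}

\section{Exact Targets with One Counter}

\paragraph{\bf Outline.}

Corollary~\ref{cor:main} cannot check the final counter value exactly, because a
guard that tests this value is also widened. In this section we deal with exact
targets for $d = 1$, and we keep all lower limits exact as well. The plan is to cut
a run into pieces for which the upper bound can be ignored, so that
Theorem~\ref{thm:hkow} applies.

\paragraph{\bf Hubs.}

Consider a directed graph with integer weights. A \emph{run} is a walk along which
the counter stays non-negative, and its \emph{height} is its largest counter value.
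The \emph{width} of a walk is the difference between the largest and smallest
weights of its prefixes, including the empty prefix. A vertex $w$ is an
\emph{$m$-hub} if, for every vertex $u$, there is a walk from $w$ to $u$, and a walk
from $u$ to $w$, each of width at most~$m$.

The following lemma says that a hub makes large counter values unnecessary. The
bound does not depend on the number of vertices, which is essential for us. The
proof, in Appendix~\ref{app:hub}, balances a positive cycle against a negative one,
as is also done in~\cite{HKOW09}.

\begin{lemma}
\label{lem:hub}
Let $m \ge 1$, let $w$ be an $m$-hub in a graph with weights in $[-m,m]$, and let
$x, y \in [0,m]$. If there is a run from $(w,x)$ to $(w,y)$, then there is one of
height at most $16m$.
\end{lemma}

\paragraph{\bf The cell graph.}

Let $\delta = \lfloor s/48 \rfloor$. If $\delta = 0$ then $b < 48/\eps$, and we can
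search the state space directly. So assume that $\delta \ge 1$. We partition $[0,b]$
into $O(|\Delta| + 1/\eps)$ intervals, called \emph{cells}, of at most $\delta + 1$
values each, such that the lower limit of every guard is the least value of a cell.

The graph $H$ has a vertex $(l,a)$ for each location $l$ and each least value $a$ of
a cell. A transition $(l,p,G,l')$ gives an edge of weight $a + p - a'$ from $(l,a)$
to $(l',a')$ whenever $a \in G$ and $|a + p - a'| \le \delta$. We represent the state
$(l,c)$ of $\A$ by the vertex $(l,a)$ with counter value $c - a$, where $a$ is the
least value in the cell of~$c$.

\begin{lemma}
\label{lem:cells}
If $\A$ reaches the target state, then $H$ has a run of height at most $\delta$
between the representations of the initial and target states. If $H$ has such a run
of height at most $48\delta$, then $\A^{+s}$ reaches the target state.
\end{lemma}
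\begin{proof}
If $c \in G$, then the least value $a$ in the cell of $c$ also lies in $G$, by the
choice of cells. A step from $c$ to $c'$ changes the represented value from $c - a$
to $c' - a'$, and both lie in $[0,\delta]$. So the required edge exists. Conversely,
we map the vertex $(l,a)$ with value $z \in [0, 48\delta]$ to the state $(l, a+z)$.
If $a \in G$, then $a + z$ satisfies the raised guard, since $0 \le z \le s$. Hence
every edge of the run maps to a step of $\A^{+s}$.
\qed
\end{proof}

\paragraph{\bf The algorithm.}

Take a run of height at most $\delta$ in~$H$. We cut it at the last visit to its
first vertex, take one more edge, and repeat. This writes the run as
$C_1 e_1 C_2 \cdots e_{j-1} C_j$, where the $e_i$ are edges, and the $C_i$ are closed
walks, possibly empty, at distinct vertices~$w_i$. So $j$ is at most the number of
vertices of~$H$.

The algorithm guesses the vertices $w_i$, the edges $e_i$, and the counter values
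$x_i, y_i \in [0,\delta]$ at the start and the end of each~$C_i$. It also guesses the
subgraph $F_i$ that $C_i$ traverses, and for each vertex $u$ of $F_i$ it guesses a
value $z_u \in [0,\delta]$ with which $C_i$ visits~$u$. It accepts if all of the
following checks succeed.
\begin{enumerate}
\item The first and last states are the correct ones, and each $e_i$ leads from
$(w_i,y_i)$ to $(w_{i+1},x_{i+1})$.
\item For each $i$, we view $F_i$ as an automaton with bound $\delta$, and apply
Corollary~\ref{cor:main} with $\eps = 1$. For each vertex $u$ of $F_i$, it must
report that $u$ is reachable from $(w_i,x_i)$, and that $w_i$ is reachable from
$(u,z_u)$. The starting values are supplied by an extra initial transition.
\item For each $i$, the procedure of Theorem~\ref{thm:hkow} confirms that $F_i$ has a
run, of any height, from $(w_i,x_i)$ to $(w_i,y_i)$.
\end{enumerate}

If $\A$ reaches the target, then the correct guesses pass all three checks.
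Conversely, suppose that the checks succeed. The second check guarantees walks whose
values stay in $[-\delta, 2\delta]$, and so $w_i$ is a $3\delta$-hub of~$F_i$. By
Lemma~\ref{lem:hub}, the runs in the third check can be replaced by runs of height at
most $48\delta$. By Lemma~\ref{lem:cells}, the automaton $\A^{+s}$ reaches the target.

The problem is also NP-hard. Given a subset-sum instance, we use a chain of
locations in which each number is either added or skipped, and we let $b$ be the sum
of all the numbers. Slack has no effect on the final values that can be reached.

\begin{theorem}
\label{thm:np}
State reachability in bounded one-counter automata can be decided with upper slack
in non-deterministic time polynomial in $n$ and $1/\eps$. For every fixed $\eps$,
this promise problem is NP-complete.
\end{theorem}

\section{Limits}

Finally, we show that the restrictions in Corollary~\ref{cor:main} are needed. The
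dependence on $1/\eps$ is unlikely to become polylogarithmic, the exponent is
unlikely to become sublinear in $d$, and the slack must be two-sided when $d \ge 2$.
The reductions are simple, and they are given in Appendix~\ref{app:limits}.

\begin{proposition}
\label{prop:limits}
For location reachability we have:
\begin{enumerate}
\item If $\eps$ is given in binary, then the problem with slack is PSPACE-hard for
$d = 1$.
\item Assuming the exponential time hypothesis, the problem with slack cannot be
decided in time $g(d) \cdot (n/\eps)^{o(d)}$ for any computable function~$g$.
\item If only the upper limits are relaxed, by any amount, then the problem is
PSPACE-hard for $d = 2$.
\end{enumerate}
\end{proposition}

\begin{thebibliography}{99}

\bibitem{AB01}
E.~Asarin and A.~Bouajjani.
\newblock Perturbed {T}uring machines and hybrid systems.
\newblock In {\em Proc.\ of LICS}, 2001.

\bibitem{BFGHM15}
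M.~Blondin, A.~Finkel, S.~G\"oller, C.~Haase, and P.~McKenzie.
\newblock Reachability in two-dimensional vector addition systems with states is
{PSPACE}-complete.
\newblock In {\em Proc.\ of LICS}, 2015.

\bibitem{BLMOP21}
M.~Blondin, T.~Leys, F.~Mazowiecki, P.~Offtermatt, and G.~A. P\'erez.
\newblock Continuous one-counter automata.
\newblock In {\em Proc.\ of LICS}, 2021.

\bibitem{BFLMS08}
P.~Bouyer, U.~Fahrenberg, K.~G. Larsen, N.~Markey, and J.~Srba.
\newblock Infinite runs in weighted timed automata with energy constraints.
\newblock In {\em Proc.\ of FORMATS}, pages 33--47, 2008.

\bibitem{CHKX06}
J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia.
\newblock Strong computational lower bounds via parameterized complexity.
\newblock {\em Journal of Computer and System Sciences}, 72(8), 2006.

\bibitem{CFF27}
W.~Chen, B.~Fu, Y.~Fu, et~al.
\newblock Reachability with one bounded counter is {PSPACE}-complete with one state.
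\newblock arXiv:2612.41091.

\bibitem{FJ13}
J.~Fearnley and M.~Jurdzi\'nski.
\newblock Reachability in two-clock timed automata is {PSPACE}-complete.
\newblock arXiv:1302.3109, 2013.

\bibitem{HKOW09}
C.~Haase, S.~Kreutzer, J.~Ouaknine, and J.~Worrell.
\newblock Reachability in succinct and parametric one-counter automata.
\newblock In {\em Proc.\ of CONCUR}, pages 369--383, 2009.

\bibitem{HOW12}
C.~Haase, J.~Ouaknine, and J.~Worrell.
\newblock On the relationship between reachability problems in timed and counter
automata.
\newblock In {\em Proc.\ of RP}, pages 54--65, 2012.

\bibitem{HMR19}
L.~H\'elou\"et, N.~Markey, and R.~Raha.
\newblock Reachability games with relaxed energy constraints.
\newblock arXiv:1909.07653, 2019.

\bibitem{IK75}
O.~H. Ibarra and C.~E. Kim.
\newblock Fast approximation algorithms for the knapsack and sum of subset problems.
\newblock {\em Journal of the ACM}, 22(4), 1975.

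\bibitem{K00}
N.~V. Krylov.
\newblock On the rate of convergence of finite-difference approximations for
{B}ellman's equations with variable coefficients.
\newblock {\em Probability Theory and Related Fields}, 117, 2000.

\bibitem{KD01}
H.~J. Kushner and P.~Dupuis.
\newblock {\em Numerical Methods for Stochastic Control Problems in Continuous Time}.
\newblock Springer, 2001.

\bibitem{P94}
M.~L. Puterman.
\newblock {\em Markov Decision Processes}.
\newblock Wiley, 1994.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:kernel}}
\label{app:kernel}

Let $u$ be the function on $\reals$ that equals $1/4$ when $-2 \le x < 2$, and $0$
elsewhere. Let $\kappa$ be the convolution of $k+2$ copies of $u$, and define
$K(x) = \prod_{i=1}^d \kappa(x_i)$. We have $0 \le \kappa \le 1/4$, and $\kappa(x) = 0$
for $|x| > \rho$. The claim about computing $K$ follows from the usual formula
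\begin{equation*}
\kappa(x) = \frac{1}{4^{k+2} (k+1)!} \sum_{i=0}^{k+2} (-1)^i \binom{k+2}{i}
\max(0, x + \rho - 4i)^{k+1}.
\end{equation*}
For every $x$ we have $\sum_{y \in \ints} u(x+y) = 1$. Convolution with a probability
density preserves this identity, so it holds for $\kappa$, and hence for~$K$.

For continuous $g$, the derivative of $u * g$ at $x$ is $(g(x+2) - g(x-2))/4$. If we
apply this $k$ times, starting from the continuous function $u * u$, then we see that
$\kappa$ is $k$ times continuously differentiable, with
$|\kappa^{(k)}| \le 2^{-k}/4$. For $a \in \reals$ we have
$\prod_{j \in J} |a - j| \le (k-1)!$. So the Lagrange remainder formula, applied to
$\kappa(x + \cdot)$, gives
\begin{equation*}
\Bigl| \kappa(x+a) - \sum_j \lambda_j(a) \kappa(x+j) \Bigr|
\le \frac{(k-1)!}{k!} \cdot \frac{2^{-k}}{4} \le \frac{2^{-k}}{4}.
\end{equation*}
In particular, both $\kappa(x+a)$ and its interpolant have absolute value at most~$1$.

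Now let $x, a \in \reals^d$. Each summand in the lemma is the absolute difference of
two products of $d$ such factors. By exchanging the factors one at a time, we see that
it is at most $d \, 2^{-k}$. Moreover, $\Lambda_j(a) \ne 0$ implies $|j - a| \le k$. So
the summand for $y$ vanishes unless $|x + y + a| \le \rho + k = 3k + 4$, and at most
$(6k+9)^d$ vectors $y$ satisfy this. Hence the sum is at most~$\theta$.

\section{Proof of Corollary~\ref{cor:main}}
\label{app:cor}

\paragraph{\bf Cheapest runs.}

The first claim is the special case of the second in which all costs are zero. Let
$m = |L|(b+1)^d$, and let $C$ be one more than $m$ times the largest cost. If
$\cost(\A)$ is finite, then it is attained by a run with fewer than $m$ steps, and so
$\cost(\A) \le C - 1$.

We view $\A$ as a decision process in which each transition has one outcome, and a
transition of cost $x$ has reward $-x/C$. We add a final transition from the target to
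a new location that has no transitions. It has guard $[0,b]^d$, update $0$, and
reward~$1$. We set $\gamma = 1 - 1/(4mC)$ and $\eta = 1/(4C)$. All of these numbers
have polynomially many bits.

A run with $\ell$ steps and total cost $x$, followed by the final transition, earns
between $\gamma^\ell - x/C$ and $\gamma^\ell (1 - x/C)$. A play without the final
transition earns at most~$0$. Since $\gamma^m \ge 1 - 1/(4C)$, the number $v$ from
Theorem~\ref{thm:main} satisfies
\begin{equation*}
1 - \frac{\cost(\A) + 1/4}{C} \;\le\; v \;\le\; \eta +
\max\Bigl(0, \; 1 - \frac{\cost(\A^{\pm s})}{C}\Bigr).
\end{equation*}
Let $X = C(1-v) + 1/4$. We output $N = \lfloor X \rfloor$ if $X < C$, and $N = \infty$
otherwise. If $\cost(\A)$ is finite, then the left inequality gives
$X \le \cost(\A) + 1/2 < C$, and so $N \le \cost(\A)$. If $X < C$, then
$v - \eta = 1 - X/C$ is positive. The right inequality then gives
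$\cost(\A^{\pm s}) \le X$, and so $\cost(\A^{\pm s}) \le N$.

\paragraph{\bf Infinite runs.}

The automaton $\A^{\pm s}$ can reach at most $m' = |L|(3b+1)^d$ states. We give every
transition reward $1$, we choose $\gamma$ so that $\tau = m' + 1$, and we set
$\eta = 1$. If $\A$ has an infinite run, then $v \ge \tau$. If $\A^{\pm s}$ has no
infinite run, then all of its runs have fewer than $m'$ steps, and so
$v \le m' < \tau$.

\section{Proof of Lemma~\ref{lem:hub}}
\label{app:hub}

For each vertex $u$, fix a walk $\alpha_u$ from $w$ to $u$, and a walk $\beta_u$ from
$u$ to $w$, each of width at most~$m$. Take a run from $(w,x)$ to $(w,y)$. We may assume
that its height exceeds $2m$, since otherwise there is nothing to prove.

\paragraph{\bf Two cycles.}

Follow the run until its value first exceeds $2m$, say at the vertex $u$, and then
follow~$\beta_u$. The value at $u$ is at most $3m$, so the values along $\beta_u$ lie in
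$[m+1, 4m]$. This gives a closed walk $\pi$ at $w$, of weight $P \in [1,4m]$, that is a
run of height at most $4m$ when started from~$x$.

Similarly, let $u'$ be the vertex at which the value exceeds $2m$ for the last time. We
follow $\alpha_{u'}$, and then the remainder of the run. This gives a closed walk $\nu$
at $w$, of weight $-Q$ with $Q \in [1,4m]$, that is a run of height at most $4m$ when
started from $y + Q$. Consequently:
\begin{itemize}
\item $\pi$ can be used from any value $c \ge x$, and has height at most $c + 4m$.
\item $\nu$ can be used from any value $c \ge y + Q$, and has height at most $c + 4m$.
\end{itemize}
Let $g = \gcd(P,Q)$, and let $Z = [4m, 8m]$. From any value in $[x, 12m]$ at $w$ we can
\emph{return to $Z$}, by repeating $\pi$ while the value is below $4m$, or by repeating
$\nu$ while it is above $8m$. This has height at most $16m$, and it preserves the value
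modulo~$g$.

\paragraph{\bf Reaching the correct residue.}

We call a closed walk \emph{narrow} if it has the form $\alpha_u \beta_u$, or the form
$\alpha_u e \beta_{u'}$ for an edge $e$ from $u$ to~$u'$. The prefixes of a narrow walk
have weights in $[-3m,3m]$. So it can be used from any value in $Z$, and it stays in
$[m, 11m]$.

Let $e_1, \dots, e_\ell$ be the edges of the given run, let
$w = u_0, u_1, \dots, u_\ell = w$ be its vertices, and let $\omega$ denote weight. The
following sum telescopes:
\begin{equation*}
\sum_{i=1}^{\ell} \Bigl( \omega(\alpha_{u_{i-1}} e_i \beta_{u_i}) -
\omega(\alpha_{u_i} \beta_{u_i}) \Bigr) = \sum_{i=1}^{\ell} \omega(e_i) = y - x.
\end{equation*}
Modulo $g$, we can replace each coefficient $-1$ by $g - 1$. Thus there is a list of
narrow walks whose total weight is congruent to $y - x$ modulo~$g$. Starting from $x$, we
first move into~$Z$. We then take the walks in the list, and return to $Z$ after each of
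them. We end with a value $c \in Z$ such that $c \equiv y \pmod g$.

\paragraph{\bf Reaching the target.}

Choose $j \ge 0$ with $c + jP \equiv y \pmod Q$. We take $\pi$ exactly $j$ times, and
return to $Z$ after each use. These returns only use $\nu$, and so they preserve the
value modulo~$Q$. The value is now greater than $y$, and congruent to $y$ modulo~$Q$. We
repeat $\nu$ until it equals~$y$. No value in this run exceeds $16m$.

\section{Proof of Proposition~\ref{prop:limits}}
\label{app:limits}

For the first claim, we start from Theorem~\ref{thm:fj}. We add a final transition whose
guard contains only the target value, and we set $\eps = 1/(2b)$. The slack is then less
than $1$, and so it has no effect.

For the second claim, we use the fact that, under the exponential time hypothesis,
$d$-clique in a graph with $b$ vertices cannot be decided in time
$g(d) \cdot b^{o(d)}$~\cite{CHKX06}. Let the vertices be $[1,b]$. The automaton first adds
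a vertex of its choice to each of its $d$ counters. It then passes through one stage for
each pair $i < j$. For every pair $(u,u')$ of adjacent vertices, this stage has a
transition whose guard requires $c_i = u$ and $c_j = u'$. The last location is reachable
if and only if there is a $d$-clique. We again set $\eps = 1/(2b)$, so that $n/\eps$ is
polynomial in~$b$.

For the third claim, we take the automaton from the first claim, and represent its value
$c$ by the pair $(c, b-c)$, as in~\cite{BFGHM15}. A new initial transition adds $(0,b)$.
The update $p$ becomes $(p,-p)$, and the guard $[g_1,g_2]$ becomes
$[g_1,g_2] \times [b - g_2, b - g_1]$. The two counters now always sum to $b$, so the lower
limits of each guard imply its upper limits. Relaxing the upper limits therefore changes
nothing.

\end{document}
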